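# Estimating General Noise Matrices from Anchor Points in an Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to estimate a label noise matrix $\mathbf C$ is to select anchor points by maximizing noisy class probabilities. Zhang, Lee & Agarwal (2021) showed that this can fail, and proposed to iterate the selection, maximizing $n$ new scores in each iteration for an $n$-class problem. In this paper, we ask how many iterations such a method needs. We show that maximizing random linear scores, orthogonal to the rows found so far, recovers the rows of every invertible noise matrix. For $\|\mathbf C^{-1}\|_2\le\mathrm{poly}(n)$, it takes $O(\log^2 n/\log\log n)$ iterations, whereas the standard provable anchor selection methods take $n$. We also prove a matching lower bound, which holds for all randomized methods and all quasi-convex scores. More generally, we determine up to constant factors the trade-off between the number of iterations, the number of scores per iteration, and $\|\mathbf C^{-1}\|_2$, over a wide range of these parameters. The method tolerates inverse-polynomial errors in the class probability estimates. With a final assignment step, it yields a consistent plug-in classifier on a class of unknown noise matrices that is maximal up to a null set.

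## 1. Introduction

Methods that correct for class-conditional label noise need the matrix $\mathbf C$ of flip probabilities, and this matrix is seldom known. It is often estimated from *anchor points*, which are instances whose clean label is certain. At an anchor point, the vector of noisy class probabilities is a row of $\mathbf C$. The difficulty is to recognize these instances.

Patrini et al. (2017) select, for each class, the instance with the largest noisy probability of that class. Zhang et al. (2021) proved that this works when every diagonal entry of $\mathbf C$ is the strict maximum of its column, and fails when some diagonal entry is not a maximum. They suggested repeating the selection, each time with scores corrected by the latest estimate of $\mathbf C$. Their heuristic has no guarantee, and they left open whether anchor points allow general noise matrices to be estimated reliably.

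An iteration of this kind is attractive because it is fully parallel: it consists of one matrix product followed by columnwise maxima. Only the dependence between iterations is sequential. This leads to our question: *if the scores are chosen as well as possible, how many iterations are needed?*

In this paper, we answer this question. Suppose that $\|\mathbf C^{-1}\|_2\le\kappa$ and that $q$ scores may be maximized in each iteration. For $n\le q\le e^{n^{1/4}}$ and $n^4\le\kappa\le e^{n^{1/4}}$, the optimal number of iterations is $\Theta(T^*)$, where

$$
T^*=\frac{\ln\kappa}{\ln\left(1+\frac{\ln B}{\ln n}\right)},\qquad B=\frac qn\ln\kappa. \tag{1}
$$

With the budget $q=n$ of Zhang et al., this is $\Theta(\ln n\,\ln\kappa/\ln\ln\kappa)$. With $q=n^{1+c}$ for a constant $c>0$, it is $\Theta(\ln\kappa)$. Thus the quantity $\|\mathbf C^{-1}\|_2$, which appears in their regret bound, also determines how much adaptivity noise estimation requires.

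**Relationship with previous work on noise estimation.** Identifiability of the rows of $\mathbf C$ up to order is known (see Katz-Samuels et al., 2019). Li et al. (2021) weaken the anchor point assumption by minimizing a volume during training. The estimator of de Juan et al. (2026) uses selective classification and has performance guarantees for row-diagonally dominant matrices. To our knowledge, the number of adaptive iterations has not been studied in this literature.

**Relationship with previous work on separable factorization.** Finding anchor points is an instance of separable nonnegative matrix factorization, which is solvable in polynomial time (Arora et al., 2012). Selection methods for it fall into two groups. Sequential methods find one row per iteration (Nascimento & Bioucas-Dias, 2005; Gillis & Vavasis, 2014; Bhattacharyya & Kannan, 2020). One-shot methods maximize many random linear scores at once, and need every vertex of the underlying simplex to have a large normal cone (Boardman et al., 1995; Ding et al., 2013; Damle & Sun, 2017).

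Our main loop is the natural combination of the two; for $q=1$ it is the selection step of the vertex component analysis of Nascimento & Bioucas-Dias. Alternating batch selection with projection also appears in low-rank approximation (Deshpande et al., 2006). Our contribution is the proof that batching reduces the number of iterations exponentially, with no assumption on normal cones, and that the resulting number is optimal. The lower bound concerns selection methods. It does not cover procedures that aggregate the data in other ways, for example through weighted covariance matrices.

**Organization.** Section 2 defines the model and Section 3 gives the algorithm. Section 4 contains the upper and lower bounds. Section 5 treats estimation errors and the ordering of the rows. Proofs are in the supplementary material.

**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $\Delta_n$ for the probability simplex. The norm $\|\cdot\|_2$ is the Euclidean norm for vectors and the spectral norm for matrices. The vector $\mathbf g$ is always a standard Gaussian vector in $\mathbb R^n$. A set $W$ is *symmetric* if $W=-W$.

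## 2. Preliminaries

A clean example $(X,Y)\in\mathcal X\times[n]$ is drawn from a distribution $D$, and $Y$ is replaced by $\widetilde Y$, where $\mathbf P(\widetilde Y=j\mid Y=y,X)=\gamma_{y,j}$. The row-stochastic matrix $\mathbf C=[\gamma_{y,j}]$ is invertible, with $\|\mathbf C^{-1}\|_2\le\kappa$; necessarily $\kappa\ge1$. We write $\boldsymbol\gamma_y\in\Delta_n$ for its $y$-th row. The clean and noisy class probabilities are related by

$$
\widetilde{\boldsymbol\eta}(x)=\mathbf C^\top\boldsymbol\eta(x)=\sum_y\eta_y(x)\,\boldsymbol\gamma_y .
$$

We are given a class probability estimation (CPE) model $\mathbf z:\mathcal X\to\Delta_n$ for $\widetilde{\boldsymbol\eta}$, and a finite list $\mathcal X_{\rm train}$ of instances satisfying the following assumption.

**(A)** For each $y\in[n]$, the list contains an instance $x$ with $\eta_y(x)=1$.

Until Section 5 we take $\mathbf z=\widetilde{\boldsymbol\eta}$.

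**Definition 1 (Score-based methods).** *A* score *is a continuous quasi-convex function $\phi:\Delta_n\to\mathbb R$. In each iteration, a* score-based method of width $q$ *chooses $q$ scores, as a function of its earlier observations and internal randomness. For each score $\phi$, it observes $\mathbf z(x)$ for the first $x\in\mathcal X_{\rm train}$ that maximizes $\phi(\mathbf z(x))$. At the end, it outputs $n$ vectors.*

Quasi-convexity is what ensures that some maximizer of a score is an anchor point. The definition includes the method of Patrini et al., the heuristic of Zhang et al., and rules based on residual norms such as that of Gillis & Vavasis (2014).

## 3. Randomized Iterative Noise Estimation

The heuristic of Zhang et al. starts from $\widehat{\mathbf C}=\mathbf I$. In each iteration it replaces, simultaneously for all $y$, the $y$-th row of $\widehat{\mathbf C}$ by $\mathbf z(x^y)$, where

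$$
x^y\in\operatorname*{argmax}_{x\in\mathcal X_{\rm train}}\big((\widehat{\mathbf C}^\top)^{-1}\mathbf z(x)\big)_y . \tag{2}
$$

With exact probabilities and anchor points, these scores cannot repair a wrong first step.

**Proposition 2.** *Suppose each column $y$ of $\mathbf C$ has a unique largest entry, in row $f(y)$. The first iteration of (2) produces the matrix with rows $\boldsymbol\gamma_{f(1)},\dots,\boldsymbol\gamma_{f(n)}$. This matrix is either singular or a fixed point of (2).*

When the matrix is singular, its null space contains scores that vanish on all the rows already found. Algorithm 1 samples its next scores at random from this null space. It uses (2) only once, at the end, to reduce the effect of estimation errors.

---

**Algorithm 1** Randomized Iterative Noise Estimation

**Inputs:** CPE model $\mathbf z$; list $\mathcal X_{\rm train}$; width $q$; bound $\kappa$

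**Initialize:** $\mathcal A\leftarrow\emptyset$

**While** $|\mathcal A|<n$:

1. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathcal A)^\perp$.
2. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_q$.
3. For all $j\in[q]$ in parallel, find $x_j\in\operatorname{argmax}_{x\in\mathcal X_{\rm train}}|\mathbf g_j^\top\boldsymbol\Pi\,\mathbf z(x)|$.
4. For $j=1,\dots,q$, add $\mathbf z(x_j)$ to $\mathcal A$ unless it is within distance $1/(2\kappa)$ of a member of $\mathcal A$.

**Clean-up:** Form $\widehat{\mathbf C}$ with rows $\mathcal A$, and apply one iteration of (2).

**Output:** $\widehat{\mathbf C}$, with its rows ordered to maximize the product of the diagonal entries.

---

The algorithm reports failure if an iteration adds nothing or if $\mathcal A$ becomes linearly dependent. With exact probabilities, this has probability zero. Each score in step 3 can be replaced by two linear scores of opposite sign, so the algorithm can be run with $q$ linear scores per iteration at twice the number of iterations.

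## 4. Iteration Bounds and Optimality

Section 4.1 bounds the number of iterations of Algorithm 1. Section 4.2 shows that no score-based method does better by more than a constant factor.

### 4.1. Upper Bound for Random Linear Scores

An iteration may find very few new rows, because a few rows may win almost all the maximizations. We show that such an iteration makes progress of another kind: it reduces the typical size of the largest score.

For $S\subsetneq[n]$, let $\boldsymbol\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{\boldsymbol\gamma_y:y\in S\}^\perp$, and let

$$
M_S=\max_{y\notin S}|\mathbf g^\top\boldsymbol\Pi_S\boldsymbol\gamma_y| .
$$

Let $m_S$ be the median of $M_S$, and let $w_S(y)$ be the probability that $y$ attains the maximum. The first lemma says that removing the likely winners makes the old median a rarely exceeded value.

**Lemma 3.** *Let $S\subseteq S'\subsetneq[n]$. Then $m_{S'}\le m_S$, and*

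$$
\mathbf P(M_{S'}>m_S)\le2\sum_{y\notin S'}w_S(y).
$$

The second lemma limits how fast the tail of a Gaussian maximum can decay, so that a rarely exceeded value must lie well above the median. Its proof adapts Nazarov's (2003) argument for the Gaussian perimeter of a polytope.

**Lemma 4.** *Let $\mathbf a_1,\dots,\mathbf a_k\in\mathbb R^n$ be linearly independent, with $k\geq 1$, and let $M=\max_i|\mathbf g^\top\mathbf a_i|$. Then*

$$
t\;\longmapsto\;\frac1{t^2}\ln\frac{2n}{\mathbf P(M>t)}
$$

*is nonincreasing on $(0,\infty)$.*

The median always lies between $2/(3\kappa)$ and $\sqrt{2\ln 2n}$, so it cannot decrease substantially very often. This gives the following bound.

**Theorem 5.** *For every $q\ge1$ and every noise matrix with $\|\mathbf C^{-1}\|_2\le\kappa$, Algorithm 1 recovers all rows of $\mathbf C$ with probability one. For every $b>1$, the number $T$ of iterations of its loop satisfies*

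$$
\mathbf E[T]\;\le\;1+\frac{4bn}{q}+\frac{\ln(5\kappa^2\ln 2n)}{\ln\left(1+\frac{\ln b}{\ln 4n}\right)} . \tag{3}
$$

*In particular, if $q\ge n\ge4$ and $\kappa\ge n^4$, then $\mathbf E[T]\le1+16\,T^*$.*

The bound (3) also applies to well-conditioned matrices. For $q=n$ and constant $\kappa$, taking $b=\ln 4n$ gives $O(\log n)$ iterations.

### 4.2. Lower Bound for General Score-Based Methods

One might hope to save iterations by using nonlinear scores, or by choosing scores more carefully than at random. Neither helps in the worst case.

**Theorem 6.** *There is an $n_0$ such that the following holds whenever $n\ge n_0$, $n\le q\le e^{n^{1/4}}$ and $n^4\le\kappa\le e^{n^{1/4}}$. Consider any score-based method of width $q$ that performs at most $T^*/540$ iterations. There are a noise matrix with $\|\mathbf C^{-1}\|_2\le\kappa$ and a list satisfying (A) for which, with probability at least $3/4$, some row of $\mathbf C$ is at distance more than $1/\kappa$ from every output vector.*

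By Markov's inequality, Algorithm 1 finishes within $O(T^*)$ iterations with probability at least $3/4$. Theorems 5 and 6 therefore establish the trade-off (1).

The hard matrices have random rows arranged in levels of geometrically decreasing distance from the uniform distribution. As in Nemirovski's (1994) lower bound for parallel convex optimization, each level hides the next. To match Theorem 5, however, consecutive levels must be so close that some deeper rows are discovered early, and the method can adapt to them. We handle this by tracking a symmetric convex set that contains all undiscovered rows. A dilation inequality for log-concave measures shows that the next level still lies almost entirely inside this set.

## 5. Estimating $\mathbf C$ from a Learned CPE Model

Two further steps are needed before the estimate can be used for classification. We must allow for errors in $\mathbf z$, and we must match the recovered rows to the classes.

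### 5.1. Errors in the Class Probability Estimates

Although each iteration uses the vectors selected earlier, their errors do not compound.

**Theorem 7.** *Let $\delta\in(0,1)$, and suppose that $\|\mathbf z(x)-\widetilde{\boldsymbol\eta}(x)\|_2\le\epsilon$ for all $x\in\mathcal X_{\rm train}$, where*

$$
\epsilon\le\frac{\delta^2}{28\,n^9q^2\kappa^3}. \tag{4}
$$

*Run Algorithm 1 on $\mathbf z$ and on $\widetilde{\boldsymbol\eta}$ with the same Gaussian vectors. With probability at least $1-\delta$, the two runs take the same number of iterations, and the first returns each row of $\mathbf C$, up to order, with error at most $6\kappa\epsilon$.*

We have not optimized (4). Sequential methods have guarantees under larger errors (Gillis & Vavasis, 2014).

### 5.2. Conditions for Correct Ordering of the Rows

Renaming the clean classes permutes the rows of $\mathbf C$ without changing the noisy distribution, so some condition is needed to fix their order. We use a weighted form of the sufficient condition of Zhang et al.:

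**(W)** There are weights $\pi_1,\dots,\pi_n\in(0,1]$ and a gap $\tau>0$ such that $\pi_j\gamma_{j,j}\ge\pi_y\gamma_{y,j}+\tau$ for all $y\ne j$.

The first part of the next proposition is assignment duality (see Olschowka & Neumaier, 1996). The second is an instance of a familiar revealed-preference argument (Caplin & Martin, 2015).

**Proposition 8.**

1. *Condition (W) holds if and only if $\prod_j\gamma_{j,j}>\prod_j\gamma_{\sigma(j),j}$ for every permutation $\sigma\ne\mathrm{id}$. In particular, it holds if each diagonal entry is the strict maximum of its column, or if each is the strict maximum of its row.*
2. *Condition (W) holds if and only if $\mathbf C$ is the confusion matrix of an annotator of the following kind. The annotator holds a positive prior, observes a finite-valued signal of the label, reports the unique most probable class, and reports each class with positive probability.*
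3. *Almost every noise matrix has exactly one row ordering that satisfies (W). Hence a method that recovers $\mathbf C$ from the noisy distribution whenever (A) and (W) hold must fail for almost every matrix violating (W).*

We can now extend the regret transfer bound of Zhang et al. to unknown noise. For a loss matrix $\mathbf L$ with columns $\boldsymbol\ell_y$, their plug-in classifier is $\widehat h(x)\in\operatorname{argmin}_y\mathbf z(x)^\top\widehat{\mathbf C}^{-1}\boldsymbol\ell_y$.

**Corollary 9.** *Suppose that (W) holds and that the anchor points of each class have probability at least $\alpha>0$. Let $\mathbf z$ have regret $R$ on the noisy distribution for an $s$-strongly proper composite loss. Let $\mathcal X_{\rm train}$ consist of $N=\lceil\alpha^{-1}\ln(n/\delta)\rceil$ fresh instances, and put $\epsilon=\sqrt{2NR/(s\delta)}$. If $\epsilon$ satisfies (4) and $12\kappa\epsilon<\tau$, then with probability at least $1-3\delta$, the excess clean risk of the plug-in classifier built from Algorithm 1 satisfies*

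$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\;\le\;28\,\kappa^2\max_y\|\boldsymbol\ell_y\|_2\,\sqrt{\frac{2NR}{s\delta}} .
$$

If $R\to0$ and $\delta\to0$ sufficiently slowly, the classifier is therefore consistent. The CPE model is trained only once.

## 6. Conclusion

We have determined how many iterations of anchor point selection are needed to recover a general noise matrix. With $n$ scores per iteration and polynomially bounded $\|\mathbf C^{-1}\|_2$, the worst-case answer is $\Theta(\log^2n/\log\log n)$, and random linear scores attain it.

Our results are theoretical, and we have not evaluated the algorithm experimentally. The lower bound requires $\kappa\ge n^4$, so better-conditioned classes may admit faster methods. It is also open whether deterministic scores can match random ones, and whether the same number of iterations is possible at the error tolerance of sequential methods.

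---

# Supplementary Material

We repeatedly use the inequality

$$
\Big\|\sum_yc_y\boldsymbol\gamma_y\Big\|_2\ge\frac{\|\mathbf c\|_2}{\kappa}\qquad\text{for all }\mathbf c\in\mathbb R^n. \tag{5}
$$

It implies that the vectors $\boldsymbol\Pi_S\boldsymbol\gamma_y$, $y\notin S$, are linearly independent and have norms in $[1/\kappa,1]$.

## A. Proof of Proposition 2

We have $\widetilde\eta_y(x)=\sum_{y'}\eta_{y'}(x)\gamma_{y',y}\le\gamma_{f(y),y}$, with equality exactly at the anchor points of class $f(y)$. This gives the first iterate. If $f$ is not injective, two of its rows coincide. Otherwise $\widetilde{\boldsymbol\eta}(x)=\sum_y\eta_{f(y)}(x)\boldsymbol\gamma_{f(y)}$, so the next score for class $y$ is $\eta_{f(y)}(x)$, which has the same maximizers. ∎

## B. Proof of Lemma 3

We use Anderson's (1955) inequality: if $\mathbf h$ is a centered Gaussian vector and $Q$ is a closed symmetric convex set, then $\mathbf P(\mathbf a+\mathbf h\in Q)\le\mathbf P(\mathbf h\in Q)$ for every $\mathbf a$.

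Write $\boldsymbol\Pi_S\mathbf g=\mathbf h_1+\mathbf h_2$, where $\mathbf h_1=(\boldsymbol\Pi_S-\boldsymbol\Pi_{S'})\mathbf g$ and $\mathbf h_2=\boldsymbol\Pi_{S'}\mathbf g$ are independent. Let

$$
Q=\{\mathbf u:|\mathbf u^\top\boldsymbol\gamma_y|\le m_S\ \ \forall y\notin S'\},\qquad p=\mathbf P(M_{S'}>m_S)=\mathbf P(\mathbf h_2\notin Q).
$$

By Anderson's inequality,

$$
\mathbf P(\mathbf h_1+\mathbf h_2\notin Q\mid\mathbf h_1)\ge p. \tag{6}
$$

The event in (6) implies $M_S>m_S$. Hence $p\le1/2$, which gives $m_{S'}\le m_S$.

Let $E$ be the event that $|(\mathbf h_1+\mathbf h_2)^\top\boldsymbol\gamma_y|\le m_S$ for all $y\in S'$. It contains the event $M_S\le m_S$, so $\mathbf P(E)\ge1/2$. It depends only on $\mathbf h_1$, because $\mathbf h_2$ is orthogonal to these rows. By (6), the event $E\cap\{\mathbf h_1+\mathbf h_2\notin Q\}$ has probability at least $p/2$. On this event, the maximum defining $M_S$ is attained outside $S'$. ∎

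## C. Proof of Lemma 4

Extend the list by $\mathbf a_{k+i}=-\mathbf a_i$. For $i\in[2k]$, put $\sigma_i=\|\mathbf a_i\|_2$ and $Z_i=\mathbf g^\top\mathbf a_i$, so that $M=\max_iZ_i$. Let $p(t)=\mathbf P(M>t)$ and $Q_t=\{\mathbf u:\mathbf u^\top\mathbf a_i\le t\ \forall i\}$. The projection of $\mathbf g$ onto the hyperplane $\mathbf u^\top\mathbf a_i=t$ is

$$
\mathbf u_i(t)=\mathbf g-(Z_i-t)\,\mathbf a_i/\sigma_i^2,
$$

and it is independent of $Z_i$. Let $G_i(t)=\mathbf P(\mathbf u_i(t)\in Q_t)$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Ties among the $Z_i$ have probability zero, so $M$ has density

$$
f(t)=\sum_i\sigma_i^{-1}\varphi(t/\sigma_i)\,G_i(t).
$$

Fix $t>0$ and put $h_i=t/\sigma_i$. The event $E_i=\{Z_i>t,\ \mathbf u_i(t)\in Q_t\}$ has probability $p_i=\bar\Phi(h_i)G_i(t)$. On $E_i$, the point $\mathbf u_i(t)$ is the nearest point to $\mathbf g$ in a half-space containing $Q_t$, and hence the nearest point in $Q_t$. The difference between $\mathbf g$ and this point is a positive multiple of $\mathbf a_i$. No two of the $\mathbf a_i$ are positive multiples of each other, so the events $E_i$ are disjoint. Each implies $M>t$, so $\sum_ip_i\le p(t)$.

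For $h>0$, we have the standard bounds $h\varphi(h)\le(1+h^2)\bar\Phi(h)$ and $\bar\Phi(h)\le\frac12e^{-h^2/2}$. The second gives $1+h_i^2\le2\ln(1/p_i)$. Therefore

$$
tf(t)\le\sum_i(1+h_i^2)\,p_i\le2\sum_ip_i\ln\frac1{p_i}\le2p(t)\ln\frac{2n}{p(t)} .
$$

The last step uses Jensen's inequality over at most $2n$ terms, and the fact that $x\ln(2n/x)$ increases on $(0,1]$.

The function $U(t)=\ln(2n/p(t))$ is locally absolutely continuous, and $tU'(t)=tf(t)/p(t)\le2U(t)$ almost everywhere. Hence $U(t)/t^2$ is nonincreasing. ∎

## D. Proof of Theorem 5

**Correctness.** Suppose $\mathcal A=\{\boldsymbol\gamma_y:y\in S\}$ with $S\ne[n]$. Almost surely, $M_S$ is positive and is attained by a unique $y^*\notin S$. Then

$$
|\mathbf g^\top\boldsymbol\Pi_S\widetilde{\boldsymbol\eta}(x)|\le\sum_y\eta_y(x)\,|\mathbf g^\top\boldsymbol\Pi_S\boldsymbol\gamma_y|\le M_S,
$$

with equality throughout exactly when $\eta_{y^*}(x)=1$. The $q$ scores thus return independent draws from $w_S$. By (5), distinct rows are at distance at least $\sqrt2/\kappa$, so step 4 discards only duplicates. The algorithm passes through sets $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_T=[n]$. As in Appendix A, the clean-up changes nothing.

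For $t\le T$, let $d_t=\sum_{y\notin S_t}w_{S_{t-1}}(y)$ be the probability mass missed in iteration $t$.

**Iterations with $d_t>1/(4b)$.** For $w\in[0,1]$, we have $qw(1-w)^q\le1-(1-w)^q$. Writing $w_y=w_{S_{t-1}}(y)$, we get, whenever $S_{t-1}\neq[n]$,

$$
\mathbf E[d_t\mid S_{t-1}]=\sum_yw_y(1-w_y)^q\le\frac1q\,\mathbf E\big[\,|S_t\setminus S_{t-1}|\;\big|\;S_{t-1}\big].
$$

Summing over $t$ gives $\mathbf E\sum_{t\le T}d_t\le n/q$. The expected number of these iterations is therefore at most $4bn/q$.

**Iterations with $d_t\le1/(4b)$ and $t<T$.** Put $m=m_{S_{t-1}}$ and $m'=m_{S_t}$. By Lemma 3, $m'\le m$ and $\mathbf P(M_{S_t}>m)\le1/(2b)$. Lemma 4, applied to $M_{S_t}$ at $m'$ and $m$, gives

$$
\frac{\ln4n}{m'^2}\ge\frac{\ln4nb}{m^2},\qquad\text{that is,}\qquad\frac{m^2}{m'^2}\ge1+\frac{\ln b}{\ln4n}.
$$

In the other iterations the median does not increase. Since $\mathbf P(M_\emptyset>u)\le ne^{-u^2/2}$, we have $m_\emptyset^2\le2\ln2n$. The absolute value of a standard normal variable has median above $2/3$, so $m_S\ge2/(3\kappa)$ for all $S\ne[n]$. The squared median can thus fall by a total factor of at most $5\kappa^2\ln2n$, and the number of these iterations is at most the last term of (3). Adding one for the final iteration proves (3).

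**The special case.** Take $b=\sqrt B$. Since $\ln(1+\ln B/\ln n)\le\ln B\le\sqrt B$, we have $4bn/q=4\ln\kappa/\sqrt B\le4T^*$. The numerator of the last term of (3) is at most $3\ln\kappa$. Its denominator is at least

$$
\ln\Big(1+\frac{\ln B}{4\ln n}\Big)\ge\frac14\ln\Big(1+\frac{\ln B}{\ln n}\Big).
$$

So that term is at most $12T^*$. ∎

## E. Proof of Theorem 6

We use the following dilation inequality (Lovász & Simonovits, 1993; Guédon, 1999). If $\nu$ is a log-concave probability measure on a Euclidean space, $W$ is a closed symmetric convex set, and $\lambda\ge1$, then

$$
1-\nu(\lambda W)\le\big(1-\nu(W)\big)^{(\lambda+1)/2}. \tag{7}
$$

We construct a random noise matrix that satisfies $\|\mathbf C^{-1}\|_2\le\kappa$ with probability $1-o(1)$, and on which every deterministic method fails with probability $1-o(1)$. Here $o(1)$ is as $n\to\infty$, uniformly in $q$, $\kappa$ and the method. The theorem then follows by averaging over the method's randomness. We may assume that the method performs exactly $T=\lfloor T^*/540\rfloor$ iterations.

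**Step 1 (Parameters).** Set

$$
L=T+1,\qquad\lambda=1+\frac{54\ln B}{\ln n},\qquad\beta=\frac{12L\ln q}{n},\qquad\omega=q\,(2\beta)^{(\lambda+1)/2}.
$$

We have $B\ge4\ln n$, $q/n\le B$ and $\ln q\le B$. Since $\ln(1+x)\ge\frac12\min(x,1)$, for large $n$ we have

$$
L\le\ln n\,\ln\kappa\le\min\big(B^2,\ n^{1/4}\ln n\big).
$$

It follows that $2\beta\le n^{-1/3}$ for large $n$, and that $2q\beta\le24B^4$. Hence

$$
\omega\le24B^4\,n^{-(\lambda-1)/6}=24B^{-5},\qquad L^2\omega\le24/B=o(1). \tag{8}
$$

Also, $\ln\lambda\le54\ln(1+\ln B/\ln n)$, so $\lambda^T\le\kappa^{1/10}$.

**Step 2 (The random matrix).** Let $K_0$ be the ball of radius $1/n$ about the origin in the space $V=\{\mathbf v:\mathbf 1^\top\mathbf v=0\}$. For $r\in[L]$, let $\nu_r$ be the uniform distribution on $\lambda^{-(r-1)}K_0$. Divide $[n]$ into $L$ consecutive blocks, called levels, each of size at least $n/(2L)$. For each $y$ in level $r$, independently set

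$$
\boldsymbol\gamma_y=\tfrac1n\mathbf 1+\mathbf v_y,\qquad\mathbf v_y\sim\nu_r .
$$

These vectors lie in $\Delta_n$. The list $\mathcal X_{\rm train}$ has one anchor point per class, in the order of the classes. (By quasi-convexity, appending other instances would change no observation.) The smallest of the balls has radius $\rho=\lambda^{-T}/n\ge\kappa^{-1/10}/n$.

To bound $\|\mathbf C^{-1}\|_2$, let $\xi_y$ be the distance from $\boldsymbol\gamma_y$ to the span of the other rows. Condition on those rows. Let $\mathbf u$ be a unit vector orthogonal to them, and let $\mathbf u'$ be its projection onto $V$. Orthogonality to any one of those rows gives $|\mathbf u^\top\mathbf 1|\le\|\mathbf u'\|_2$. Thus $1=\|\mathbf u'\|_2^2+(\mathbf u^\top\mathbf 1)^2/n\le2\|\mathbf u'\|_2^2$.

The marginal of $\nu_r$ in a unit direction of $V$ has density at most $n/(2\rho)$, because a ball contains the double cone over its central section. Since $\xi_y\ge|\mathbf u^\top\boldsymbol\gamma_y|$, we obtain $\mathbf P(\xi_y\le t)\le\sqrt2\,nt/\rho$. In particular, $\mathbf C$ is almost surely invertible. Using $\|\mathbf C^{-1}\|_2^2\le\sum_y\xi_y^{-2}$ and $t=\sqrt n/\kappa$, we get

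$$
\mathbf P\big(\|\mathbf C^{-1}\|_2>\kappa\big)\le\sqrt2\,n^{7/2}\kappa^{-9/10}\le\sqrt2\,n^{-1/10}.
$$

**Step 3 (A simulated run).** We regard scores as functions of $\mathbf v\in K_0$. Initially all rows are *hidden*. In iteration $r=1,\dots,T$, the method chooses scores $\phi_1,\dots,\phi_q$ based on the simulated answers so far. Let $\bar\nu_r=\nu_r(\cdot\mid K_{r-1})$, and choose quantiles $\theta_j$ such that

$$
\bar\nu_r(\phi_j>\theta_j)\le\beta\le\bar\nu_r(\phi_j\ge\theta_j).
$$

Define

$$
W_j=\{\mathbf v\in K_0:\phi_j(\mathbf v)\le\theta_j,\ \phi_j(-\mathbf v)\le\theta_j\},\qquad K_r=K_{r-1}\cap\bigcap_{j}W_j .
$$

Now *expose* every row of level $r$, and every row with $\mathbf v_y\notin K_r$. Answer each score with its first maximizer among all exposed rows.

Let $\mathcal F_r$ record the indices and values of the rows exposed in iterations $1,\dots,r$. The set $K_r$ is determined by $\mathcal F_{r-1}$. About a row that stays hidden, iteration $r$ reveals only that it lies in $K_r$. By induction, given $\mathcal F_r$, the hidden vectors $\mathbf v_y$ are independent, and one of level $s>r$ has distribution $\nu_s(\cdot\mid K_r)$.

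**Step 4 (The next level has small mass outside $K_r$).** We claim that, for every outcome,

$$
\nu_{r+1}(K_r)\ge1-r\omega\qquad(0\le r\le T). \tag{9}
$$

This is clear for $r=0$. Suppose it holds for $r-1$. The sets $K_{r-1}$ and $W_j$ are closed, symmetric and convex, so $\bar\nu_r$ is symmetric and log-concave. Symmetry gives $1-\bar\nu_r(W_j)\le2\beta$. By (7) and a union bound, $\bar\nu_r(\bigcap_j\lambda W_j)\ge1-\omega$. Since $K_{r-1}\subseteq\lambda K_{r-1}$,

$$
\nu_{r+1}(K_r)=\nu_r(\lambda K_r)\ge\nu_r\Big(K_{r-1}\cap\bigcap_j\lambda W_j\Big)\ge(1-\omega)\,\nu_r(K_{r-1})\ge1-r\omega .
$$

This proves (9). For $s>r$ we have $\nu_s(K_r)\ge\nu_{r+1}(K_r)>0$, so all the conditional distributions in Step 3 are well defined.

**Step 5 (Few rows are exposed early).** Fix a row $y$ of level $s$. By Step 3, the sequence

$$
\frac{\mathbf 1(y\text{ is hidden after iteration }r)}{\nu_s(K_r)},\qquad r=0,\dots,s-1,
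$$

is a martingale starting at $1$. By (9), row $y$ is therefore hidden after iteration $s-1$ with probability at least $1-L\omega$. Apply Markov's inequality and a union bound over levels. Except with probability $2L^2\omega=o(1)$, for every $s\in[L]$, at least half of level $s$ is hidden after iteration $s-1$.

**Step 6 (The simulation agrees with the true run).** Suppose at least half of level $r$ is hidden when iteration $r$ begins. Given $\mathcal F_{r-1}$, these rows are at least $n/(4L)$ independent draws from $\bar\nu_r$. For a given $j$, the probability that none has $\phi_j\ge\theta_j$ is at most $e^{-\beta n/(4L)}=q^{-3}$. There are $qT\le q^2$ scores in all. Thus, with probability $1-o(1)$, for every iteration $r$ and each of its scores, some row of level $r$ has $\phi_j\ge\theta_j$.

A row that is still hidden after iteration $r$ has $\phi_j\le\theta_j$, and comes later in the list than all rows of level $r$. On the event above, it cannot be the first maximizer. By induction on $r$, all simulated answers then equal the true answers.

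**Step 7 (A hidden row is missed).** The simulated output is determined by $\mathcal F_T$. By Step 5, with probability $1-o(1)$ some row of level $L$ is still hidden. The first such row has conditional distribution $\nu_L(\cdot\mid K_T)$, and $\nu_L(K_T)\ge1/2$ by (8) and (9). Since $1/\kappa\le\rho/2$, comparing volumes shows that this row is within $1/\kappa$ of one of the $n$ output vectors with probability at most $2n\cdot2^{-(n-1)}=o(1)$. By Step 6, the true run fails with probability $1-o(1)$. ∎

## F. Proof of Theorem 7

**A selection bound.** Let $\phi(\mathbf p)$ be $\mathbf u^\top\mathbf p$ or $|\mathbf u^\top\mathbf p|$. Suppose that $\phi(\boldsymbol\gamma_y)\ge\phi(\boldsymbol\gamma_{y'})+G$ for all $y'\ne y$, where $G>0$. If $x$ maximizes $\phi(\mathbf z(x))$, then comparison with an anchor point of class $y$, together with convexity, gives

$$
\phi(\boldsymbol\gamma_y)-2\epsilon\|\mathbf u\|_2\le\phi(\widetilde{\boldsymbol\eta}(x))\le\phi(\boldsymbol\gamma_y)-(1-\eta_y(x))\,G .
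$$

Since $\Delta_n$ has diameter $\sqrt2$, it follows that

$$
\|\mathbf z(x)-\boldsymbol\gamma_y\|_2\le\epsilon+2\sqrt2\,\epsilon\|\mathbf u\|_2/G. \tag{10}
$$

**Gaps in the exact run.** Rescale each $\mathbf g_j$ to unit length, which changes no maximizer. For a fixed unit vector $\mathbf a$, we then have $\mathbf P(|\mathbf g_j^\top\mathbf a|\le t)\le t\sqrt n$. Put $\Gamma=\delta/(n^4q\kappa)$. For $y\notin S$ and $y'\ne y$, the scores of the two rows differ by

$$
\min_\pm|\mathbf g_j^\top\boldsymbol\Pi_S(\boldsymbol\gamma_y\pm\boldsymbol\gamma_{y'})|,
$$

and $\|\boldsymbol\Pi_S(\boldsymbol\gamma_y\pm\boldsymbol\gamma_{y'})\|_2\ge1/\kappa$ by (5). Take a union bound over at most $n$ iterations, $q$ scores and $n^2$ signed pairs. Except with probability $n^{7/2}q\kappa\Gamma\le\delta$, every winning row in the exact run beats all other rows by at least $\Gamma$. Assume this event.

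**The perturbed run.** Let $\zeta=7\epsilon/\Gamma$. By (4), $\zeta\le\Gamma/(4n\kappa)$. We show by induction that when the exact run has found the rows in $S$, the perturbed set $\mathcal A$ consists of one vector within $\zeta$ of each of those rows.

Under this hypothesis, the matrices formed by the two sets of vectors differ by at most $\sqrt n\zeta<1/\kappa$ in spectral norm. By (5), their spans have equal dimension, and every unit vector of the exact span is within $\sqrt n\kappa\zeta$ of the perturbed span. Hence $\|\boldsymbol\Pi-\boldsymbol\Pi_S\|_2\le\sqrt n\kappa\zeta\le\Gamma/4$.

Each perturbed score therefore has the same winning row as the exact score, with gap at least $\Gamma/2$. By (10), the selected vector is within $\epsilon+4\sqrt2\epsilon/\Gamma\le\zeta$ of that row. Two estimates of the same row are within $2\zeta\le1/(4\kappa)$ of each other, while estimates of different rows are at distance at least $\sqrt2/\kappa-2\zeta>1/(2\kappa)$. Step 4 thus keeps exactly one estimate of each new row, which completes the induction.

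**The clean-up.** Index the rows of $\widehat{\mathbf C}$ by their true classes. Before the clean-up, $\|\widehat{\mathbf C}-\mathbf C\|_2\le\sqrt n\zeta\le1/(8\kappa)$. So $\|\widehat{\mathbf C}^{-1}\|_2\le8\kappa/7$ and $\|\mathbf C\widehat{\mathbf C}^{-1}-\mathbf I\|_2\le1/7$. The $y$-th score in (2) takes the value $(\mathbf C\widehat{\mathbf C}^{-1})_{y',y}$ at $\boldsymbol\gamma_{y'}$. We may therefore apply (10) with $G=5/7$ and $\|\mathbf u\|_2\le8\kappa/7$, which gives an error of at most $6\kappa\epsilon$. ∎

## G. Proof of Proposition 8

**Part 1.** Under (W), the diagonal entries are positive. Multiplying the inequalities $\pi_j\gamma_{j,j}\ge\pi_{\sigma(j)}\gamma_{\sigma(j),j}$, at least one of which is strict, gives the product condition.

Conversely, assume the product condition. For $y\ne j$, give the edge $y\to j$ the length $\ln(\gamma_{j,j}/\gamma_{y,j})\in(-\infty,\infty]$. Every simple cycle has positive length, and this remains true after subtracting a sufficiently small $c>0$ from each edge. Let $u_y\le0$ be the least modified length of a path starting at $y$, allowing the empty path. Then $u_y\le\ln(\gamma_{j,j}/\gamma_{y,j})-c+u_j$, so the weights $\pi_y=e^{u_y}$ satisfy (W) for some $\tau>0$. Either form of diagonal dominance implies the product condition factor by factor.

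**Part 2.** Let the annotator have prior $\boldsymbol\pi$ and signal $Z$. Summing $\pi_j\mathbf P(Z=a\mid Y=j)>\pi_y\mathbf P(Z=a\mid Y=y)$ over the signals $a$ for which $j$ is reported gives (W). Conversely, given (W), take the prior proportional to $\boldsymbol\pi$ and the signal $Z=\widetilde Y$.

**Part 3.** The $n!$ products are distinct polynomials on the set of row-stochastic matrices, as their values at permutation matrices show. Outside a null set, one of them is strictly largest, and Part 1 applies. Permuting the rows of $\mathbf C$ together with the clean class names preserves both (A) and the noisy distribution. A method that is correct on the ordering satisfying (W) is therefore incorrect on the others. ∎

## H. Proof of Corollary 9

We use two results of Zhang et al. (2021). First, by the proof of their Theorem 4, $\mathbf E\|\mathbf z(X)-\widetilde{\boldsymbol\eta}(X)\|_2^2\le2R/s$. Second, their Theorem 1, applied with any invertible row-stochastic matrix $\widehat{\mathbf C}$ as the noise matrix, gives

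$$
\operatorname{regret}^{\mathbf L}_D[\widehat h]\le2\max_y\|\boldsymbol\ell_y\|_2\,\|\widehat{\mathbf C}^{-1}\|_2\;\mathbf E\big\|\mathbf z(X)-\widehat{\mathbf C}^\top\boldsymbol\eta(X)\big\|_2 . \tag{11}
$$

Assumption (A) fails with probability at most $ne^{-\alpha N}\le\delta$. By Markov's inequality and a union bound, some instance in the list has CPE error above $\epsilon$ with probability at most $\delta$. By Theorem 7, with probability at least $1-3\delta$, all rows are recovered within $6\kappa\epsilon$.

On this event, since $12\kappa\epsilon<\tau$, the correctly ordered estimate satisfies (W). By Proposition 8, Algorithm 1 chooses that order. By (4), $\|\widehat{\mathbf C}-\mathbf C\|_2\le6\sqrt n\kappa\epsilon\le1/(2\kappa)$, so $\|\widehat{\mathbf C}^{-1}\|_2\le2\kappa$. The expectation in (11) is at most $\sqrt{2R/s}+6\kappa\epsilon\le7\kappa\epsilon$. Substituting these two bounds into (11) proves the claim. ∎
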